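# Identifying Max-Stable Factor Models from Extremal Correlations without Pure Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremal correlation matrix of a heavy-tailed linear factor model with $d\times K$ loading matrix $A$ has entries $\sum_a A_{ia}\wedge A_{ja}$. Existing methods recover $A$ from this matrix by assuming that every factor has a pure variable. We show that typical loading matrices need no such assumption. Suppose the rows of $A$ are uniform on the simplex. Then the probability that the extremal correlations determine $A$, up to relabelling the factors and an unavoidable shift of order $1/d$, is $\exp(-K^2/d)+o(1)$, uniformly in $K\ge3$. Beyond this threshold only the extreme entries of each column are lost: $K$ and all but a vanishing fraction of the loadings are determined exactly for $K\le d/(\ln d)^8$. This range is optimal up to the logarithm. The recovery is also stable. For a wide class of random loadings with $K\to\infty$, a minimum distance estimator is consistent when $K=o(d)$ and the correlations are known to accuracy $o(K^{-1/2})$, and this order of accuracy is sharp. For uniform rows, a spectral algorithm is consistent in polynomial time once $d$ and the inverse accuracy exceed a fixed power of $K$.

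**Keywords:** Extremes, Identifiability, High dimensional estimation, Latent model, Rigidity.

## 1. Introduction

We study the recovery of the loading matrix $A$, and of its number of columns $K$, in the model
$$\mathbf X=A\mathbf Z+\mathbf E. \tag{1}$$
The $K$ components of $\mathbf Z$ are i.i.d., nonnegative and regularly varying with index one, and the noise $\mathbf E$ has lighter tails. The matrix $A$ belongs to the set $\mathcal A_{d,K}$ of nonnegative $d\times K$ matrices with unit row sums. Maxima of $\mathbf X$ are attracted to a max-stable law whose spectral measure is discrete and is encoded by $A$.

In high dimension, the most accessible summary of this law is its extremal correlation matrix $\mathcal X(A)$. By Boulin (2024), its entries are
$$\chi(i,j)=\sum_{a=1}^K A_{ia}\wedge A_{ja}=1-\tfrac12\|A_i-A_j\|_1, \tag{2}$$
where $A_i$ is the $i$th row of $A$. We ask when this pairwise information determines the model.

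**Outline of the literature.** Boulin (2024) recovers $A$ from $\mathcal X(A)$ when every factor has a *pure variable*, that is, when every unit vector is a row of $A$. The assumption comes from covariance-based factor analysis (Bing et al., 2020), where it removes the freedom to rotate the loadings. It also underlies Boulin and Bücher (2025, 2026). The second of these papers allows dependent factors, because model (1) with pure variables proved too restrictive for many applications. For recursive max-linear models, Gissibl et al. (2018) obtain identifiability from $\mathcal X$ together with information on the graph. Estimators that use the full multivariate tail (Einmahl et al., 2012; Janßen and Wan, 2020) need no pure variables, but do not tell us what $\mathcal X$ contains.

By (2), the question is whether a point configuration is determined by its $\ell_1$ distances. Janßen et al. (2023) develop this link. They show that line metrics determine all extremal coefficients, and that recognising tail dependence matrices is NP-complete. The absence of rotations in $\ell_1$ is a classical theme in multidimensional scaling (Arabie, 1991), but it does not give uniqueness. Indeed, for polyhedral norms there is always an open set of flexible configurations (Kitson, 2015; Dewar, 2025). Theorems valid for almost every configuration, such as those for Euclidean and even $\ell_p$ norms (Connelly, 2005; Sugiyama and Tanigawa, 2024), therefore cannot hold here. We know of no earlier result on the proportion of loading matrices that are identified.

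**Our contribution.** Section 2 determines this proportion asymptotically: it is $e^{-K^2/d}$. That section also shows that nearly all loadings remain identified until $K$ is almost as large as $d$. Section 3 introduces two estimators, and Section 4 proves their consistency. These results are not perturbations of the pure variable case. When $K\gg\ln d$, all loadings in a typical matrix tend to zero and all off-diagonal extremal correlations tend to $1/2$.

The main new argument is a coupling of two nearby random points. It shows that each additional row removes, on average, a definite fraction of the remaining ways to deform $A$. Borrowed ideas are credited where they are used.

**Notations.** We write $[d]=\{1,\dots,d\}$, $\Delta$ for the unit simplex of $\mathbb R^K$, $P$ for the uniform law on $\Delta$, and $H=\{u\in\mathbb R^K:\sum_au_a=0\}$. A matrix is *uniform* if its rows are i.i.d. with law $P$. Matrices with fewer than $K$ columns are viewed as elements of $\mathcal A_{d,K}$ by adding zero columns. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one.

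## 2. Identifiability

Two operations leave (2) unchanged: permuting the columns, and adding the same vector $u\in H$ to every row. We call the second a *shift*. The counterexample that closes Section 2 of Boulin (2024) is a shift by $(0.1,-0.1)$.

Shifts are a minor ambiguity. Nonnegativity forces $\|u\|_1\le2\sum_a\min_jA_{ja}$. This bound vanishes as soon as each factor is absent from at least one variable. For uniform $A$ with $K\ge3$, its expectation is at most $3/d$.

**Definition.** A matrix $A\in\mathcal A_{d,K}$ is *identified* if every $B\in\mathcal A_{d,K}$ with $\mathcal X(B)=\mathcal X(A)$ is obtained from $A$ by a shift and a column permutation.

Competitors with more than $K$ columns must be excluded, since a column can always be split in two.

Under $P$, a coordinate exceeds $t\in[0,1]$ with probability $p(t)=(1-t)^{K-1}$. Put $q=p\wedge(1-p)$ on $[0,1]$ and $q=0$ elsewhere. Thus $q(t)$ is small when $t$ is an unusually small or large loading.

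**Theorem 1.** *Let $3\le K\le N/(\ln N)^8$ and $\gamma=(\ln N)^6/N$, and draw $N$ independent points from $P$. With probability tending to one as $N\to\infty$, uniformly in $K$, the following holds. Let $A\in\mathcal A_{d,K}$ be any matrix having these points among its rows, and let $B\in\mathcal A_{d,K}$ satisfy $\mathcal X(B)=\mathcal X(A)$. Then:*

**(a)** *$B$ has no zero column. Hence $K$ is the smallest number of factors that reproduces $\mathcal X(A)$.*

**(b)** *After a column permutation and a shift of $B$, we have $B_{ja}=A_{ja}$ whenever $q(A_{ja})>K\gamma$.*

**(c)** *More precisely, if $A_j$ and $B_j$ then differ in exactly $k$ coordinates, we have $q\le k\gamma$ on the closed interval between $A_{ja}$ and $B_{ja}$, for each such coordinate $a$.*

The other $d-N$ rows are arbitrary, and the positions of the random rows need not be known. In particular, the theorem applies to i.i.d. rows with any density bounded below with respect to $P$. For uniform $A$, part (b) leaves out an expected fraction at most $2/(\ln d)^2$ of the entries.

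**Remark 1.** The range of $K$ is optimal up to the logarithm. Near a matrix without ties, $\mathcal X$ is an affine function of $d(K-1)$ parameters with $d(d-1)/2$ free entries. For $K\ge d$ its fibres therefore have dimension at least $(1/2-o(1))dK$. It is then impossible for all but a vanishing fraction of the entries to be determined.

There is a simple obstruction to recovering every entry. Call a row a *collision* if it is the largest in two columns, or the smallest in two columns. Moving a little mass between these two entries changes no distance in (2). Asymptotically, this is the only obstruction.

**Theorem 2.** *Let $A\in\mathcal A_{d,K}$ be uniform. As $d\to\infty$, uniformly in $K\ge3$, w.h.p. $A$ is identified if and only if it has no collision. Moreover,*
$$\sup_{K\ge3}\Big|\mathbb P\{A\text{ is identified}\}-e^{-K^2/d}\Big|\longrightarrow0 .$$

## 3. Estimation

We assume that a symmetric estimator $\widehat{\mathcal X}$ and a deterministic tolerance $\delta$ are available such that
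$$\mathbb P\Big\{\max_{i,j}|\hat\chi(i,j)-\chi(i,j)|\le\delta\Big\}\to1. \tag{3}$$
For example, take $n$ block maxima of an exponentially mixing series. Boulin (2024, Section 4) obtains (3) for the madogram estimator, with $\delta$ equal to a bound on the bias of the block maxima plus
$$C\Big(\sqrt{\ln(nd)/n}+\ln(n)\ln\ln(n)\ln(nd)/n\Big).$$
We use no other property of the data.

### 3.1 Minimum distance estimation

Let $\hat K$ be the smallest integer for which some $\hat A\in\mathcal A_{d,\hat K}$ has $\mathcal X(\hat A)$ within $\delta$ of $\widehat{\mathcal X}$ in every entry. Take any such $\hat A$. This estimator uses neither $K$ nor the law of the loadings.

### 3.2 Spectral estimation

For uniform $A$, the leading eigenvectors of the centred matrix $\mathcal X(A)$ approximate an increasing transform of the columns of $A$, up to a rotation. Third moments reveal the rotation, and ranks undo the transform. Algorithm (SPECTRAL) in Appendix A carries this out with two eigendecompositions and polynomially many further operations.

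## 4. Statistical guarantees

We use the loss
$$\mathcal L(B,A)=\min_{\Pi}\frac1d\sum_{j=1}^d\|(B\Pi)_j-A_j\|_1,$$
where $\Pi$ ranges over permutation matrices. For a $d\times d$ matrix $M$, we write $\|M\|_{\rm rms}=\|M\|_F/d$.

### 4.1 Statistical guarantees for the minimum distance estimator

**Condition (R).** $A_{ja}=G_{ja}/\sum_bG_{jb}$, where the $G_{ja}\ge0$ are i.i.d. from a fixed law with mean $1$, essential infimum $0$ and essential supremum in $(2,\infty]$. If a row of $G$ vanishes, the corresponding row of $A$ is arbitrary.

Exponential weights give uniform matrices, and gamma weights give the symmetric Dirichlet laws. An atom at zero gives any fixed proportion of zero loadings.

**Theorem 3.** *Assume Condition (R), and let $K\to\infty$, $K/d\to0$ and $K\delta^2\to0$.*

**(a)** *In probability,*
$$\sup\big\{\mathcal L(B,A):\ B\in\mathcal A_{d,K},\ \|\mathcal X(B)-\mathcal X(A)\|_{\rm rms}\le\delta\big\}\to0,$$
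*and all these $B$ have $(1-o(1))K$ nonzero columns.*

**(b)** *Under (3), the estimator of Section 3.1 satisfies $\hat K/K\to1$ and $\mathcal L(\hat A,A)\to0$ in probability.*

**Remark 2.** The order $K^{-1/2}$ in (a) is sharp. For uniform $A$ we have $\mathbb E(\chi(i,j)-1/2)^2=O(1/K)$ when $i\ne j$. An independent copy $A'$ thus has $\|\mathcal X(A')-\mathcal X(A)\|_{\rm rms}=O_{\mathbb P}(K^{-1/2})$, while $\mathcal L(A',A)\to1$.

**Remark 3.** For a fixed identified $A$, the error is linear in $\delta$. Indeed, $\mathcal A_{d,K}$ is a finite union of polytopes on which $\mathcal X$ is affine. By the error bound of Hoffman (1952) for linear systems, the distance from $B$ to the permuted shifts of $A$ is at most $C_A\|\mathcal X(B)-\mathcal X(A)\|_{\rm rms}$.

### 4.2 Statistical guarantees for the spectral estimator

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $A$ be uniform, $K\to\infty$, $d\ge K^{C_0}$ and $\delta\le K^{-C_0}$, and assume (3). Then Algorithm (SPECTRAL) returns $\hat K=K$ w.h.p., and $\mathcal L(\hat A,A)\to0$ in probability.*

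## 5. Discussion

In covariance-based factor analysis, some structural assumption is needed however many variables are observed. For extremal correlations, observing enough variables is typically sufficient. About $K$ of them, up to logarithms, determine nearly every loading, and $K^2$ is the threshold for determining all of them.

The results concern random loadings, and they do not cover matrices with a bounded number of nonzero entries in every row as $K$ grows. Theorem 3 gives no rate, and its estimator is not known to be efficiently computable. Theorem 4 is specific to the uniform law. Whether a polynomial-time method works throughout the range $K=o(d)$ remains open.

## Appendix A. Algorithm

**Algorithm (SPECTRAL).** The input is $(\widehat{\mathcal X},\delta)$. Put $\varepsilon=\delta+d^{-1/2}$ and $J=I_d-\mathbf 1\mathbf 1^\top/d$.

1. Let $\hat K-1$ be the number of eigenvalues of $\hat\Gamma=J\widehat{\mathcal X}J/d$ that are at least $1-\sqrt\varepsilon$ times the largest.
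2. Multiply the matrix of corresponding orthonormal eigenvectors by $\sqrt d$. Project its rows on the ball of radius $\hat K$, obtaining $\hat y_1,\dots,\hat y_d$.
3. Put $\hat T=d^{-1}\sum_j\hat y_j^{\otimes3}$ and $\hat\kappa=\|\hat T\|_F\{\hat K/((\hat K-1)(\hat K-2))\}^{1/2}$.
4. Draw a standard Gaussian $g\in\mathbb R^{\hat K-1}$. Compute the unit eigenvectors $(\hat e_a,c_a)$, with last coordinate $c_a\ge0$, of
$$\begin{pmatrix}\hat T(g,\cdot,\cdot)/\hat\kappa& g/\sqrt{\hat K}\\ g^\top/\sqrt{\hat K}&0\end{pmatrix}.$$
5. For each $a$, let $R_{ja}$ be the rank, counted from the top, of $\langle\hat y_j,\hat e_a\rangle$. Return $\hat A_{ja}\propto\ln\{(d+1)/R_{ja}\}$, normalised to unit row sums.

## Appendix B. Proofs of Section 2

In B.1–B.3 we argue along an arbitrary sequence $K=K_N$ in the range of Theorem 1, with $N$ large. Put
$$\lambda=\ln N,\qquad \gamma=\lambda^6/N,\qquad h=\lambda^2/N,\qquad\omega=\gamma^{-1/(K-1)},\qquad m=\lfloor N/5\rfloor.$$
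If $K-1\ge\lambda$, then $\omega\le e$ and $K\gamma\le\lambda^{-2}$. Otherwise $K\le2\lambda$, with $\omega=\gamma^{-1/2}$ for $K=3$ and $\omega\le\gamma^{-1/3}$ for $K\ge4$. In all cases,
$$K\omega\gamma\lambda\to0,\qquad K\omega^2\gamma\le3. \tag{4}$$

### B.1 Locating a point from its distances

Let $\eta\sim P$. Each coordinate has density $g(t)=(K-1)(1-t)^{K-2}$, and $p(\eta_a)$ is uniform on $[0,1]$. Two coordinates have joint density $(K-1)(K-2)(1-x-y)^{K-3}$.

Write $P_x$ for the conditional law given $\eta_a=x$. Suppose $1-x\ge1/(2\omega)$, which holds if $q(x)\ge\gamma$. For $b\ne a$ and any Borel set $F$,
$$\eta_b\text{ has }P_x\text{-density at most }2K\omega,\qquad P_x(\eta_b\in F)\le4\omega\max\{P(\eta_b\in F),\gamma\}. \tag{5}$$
The first bound is immediate. For the second, since $1-x-y\le(1-x)(1-y)$ and $x+y\le1$, the conditional density is at most
$$\frac{g(y)}{(1-x)(1-y)}\le g(y)\Big(\frac1{1-x}+\frac1{1-y}\Big).$$
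Over a set of probability at most $\pi$, where $\pi\ge\gamma$, this integrates to at most $2\omega\pi+\int_0^\pi u^{-1/(K-1)}du\le4\omega\pi$.

Put $\rho_b(\eta)=\min\{1/2,\gamma/q(\eta_b)\}$, and call $\eta$ *regular* if $\sum_b\rho_b(\eta)<1$. For every $k\ge2$, a regular point has fewer than $k$ coordinates with $q\le k\gamma$. Integrating (5) gives
$$E_x\sum_{b\ne a}\rho_b\le CK\omega\gamma\lambda=o(1). \tag{6}$$
So $\eta$ is regular with probability $1-o(1)$, under each such $P_x$ and under $P$. Let $Q$ be $P$ conditioned on regularity.

For $q(t)\ge\gamma$, put $\ell=\min\{t,(1-t)/K\}$ and define the *strip* $S(a,t)=\{|\eta_a-t|<\ell\}$. On it we have $1-\eta_a\ge1/(2\omega)$. Moreover,
$$\frac{g(t-\ell)}{g(t+\ell)}\le\Big(\frac{K+1}{K-1}\Big)^{K-2}\le e^2,\qquad P(S(a,t))\ge\ell g(t)\ge p(t)\min\{1-p(t),\tfrac23\}\ge\frac{q(t)}3. \tag{7}$$
Call a set $E$ *thin* if $P(E\mid S)\le1/50$ for every strip $S$. By (6), the set of irregular points is thin.

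**Lemma 1.** *Fix a thin set $E$, and let $I$ consist of $m$ independent points with law $Q$. With probability at least $1-N^{-3}$, the following holds. If $y,z\in\mathbb R^K$ satisfy $y-z\in H$, differ in exactly $k$ coordinates, and are $\ell_1$-equidistant from each point of $I\setminus E$, then $q\le k\gamma$ on the closed interval between $y_a$ and $z_a$ whenever $y_a\ne z_a$.*

*Proof.* Put $f(\eta)=\|\eta-y\|_1-\|\eta-z\|_1$. Suppose that $y_a<z_a$, $t\in[y_a,z_a]$ and $q(t)>k\gamma$. Choose $b$ with $y_b>z_b$.

Condition on $T=\eta_a+\eta_b$ and on the other coordinates. Then $\eta_a$ is uniform on $[0,T]$, and $f$ is a nondecreasing function of $\eta_a$ that is strictly increasing on $[y_a,z_a]$. Hence $f$ cannot have zeros on both sides of $t$. When $T\ge t+\ell$, it is therefore nonzero on one half of the strip. Integrating over $T$ gives
$$P(f\ne0,\ S(a,t))\ge\ell g(t+\ell)\ge\tfrac12e^{-2}P(S(a,t)).$$
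Removing $E$ and the irregular points, we obtain
$$Q(\{f\ne0\}\setminus E)\ge\big(\tfrac12e^{-2}-\tfrac2{50}\big)q(t)/3\ge k\gamma/120.$$

We now count the traces of these sets on $2m$ points. There are at most $K^k$ choices of coordinates. The $2k$ numbers $y_a,z_a$ then lie in one of at most $(2m+1)^{2k}$ boxes, on each of which the $2m$ values of $f$ are affine in these numbers. By Lemma 5(b) there are at most $N^{5k}$ traces. By Lemma 5(a), the failure probability is at most $\sum_{k\ge2}2N^{5k}2^{-k\gamma m/240}\le N^{-3}$. ∎

For points with no common coordinate value, let $s(\xi,\eta)\in\{\pm1\}^K$ be the sign vector of $\xi-\eta$. Ties among random points have probability zero and are ignored. A set $I$ *pins* $\xi$ if $u=0$ is the only $u\in H$ orthogonal to all $s(\xi,\eta)$, $\eta\in I$.

On the event of Lemma 1, $I\setminus E$ pins every regular point $\xi$. To see this, apply the lemma to $y=\xi$ and $z=\xi+\epsilon u$ with $\epsilon$ small. A nonzero $u\in H$ has $k\ge2$ nonzero coordinates, which would contradict regularity.

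### B.2 Rigidity of a random sample

A *flex* of a finite set $V\subset\Delta$ is a map $v:V\to H$ with
$$\langle s(\xi,\eta),v(\xi)-v(\eta)\rangle=0\quad\text{for all }\xi\ne\eta\text{ in }V.$$
The set $V$ is *rigid* if all its flexes are constant. Adding a pinned point to a rigid set preserves rigidity.

We first construct the coupling. Fix $o\in\{1,2\}$. For $a\ne o$, let $\mathcal G_{o,a}$ be the set of $\xi\in\Delta$ such that
$$q(\xi_a)\ge\gamma,\qquad\sum_{b\ne a}\rho_b(\xi)<\min\{1/4,\lambda^2/\omega\},\qquad\xi_o\ge1/(\lambda K\omega).$$
Put $\mathcal G_o=\bigcup_{a\ne o}\mathcal G_{o,a}$. For $\xi\in\mathcal G_o$, define $\xi'$ by
$$p(\xi'_b)=p(\xi_b)-h\quad(b\ne o),\qquad\xi'_o=\xi_o-\Sigma,\qquad\Sigma=\sum_{b\ne o}(\xi'_b-\xi_b).$$
A point $\eta$ is *crossed in coordinate $b$* if $\eta_b$ lies between $\xi_b$ and $\xi'_b$. Let $E_\xi$ be the set of points crossed in some coordinate.

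**Lemma 2.**

**(a)** *For $\xi\in\mathcal G_o$, both $\xi$ and $\xi'$ are regular points of $\Delta$, and $E_\xi$ is thin.*

**(b)** *For every function $r\ge0$, we have $\int_{\mathcal G_o}\{r(\xi)+r(\xi')\}\,dP\le2\int r\,dQ$.*

**(c)** *Let $a\ne o$, $q(x)\ge\gamma$, and fix two points of $\Delta$. Given $\xi_a=x$, with probability $1-o(1)$ we have $\xi\in\mathcal G_{o,a}$ and neither point is crossed in a coordinate other than $a$. The bound is uniform.*

*Proof.* (a) Let $\xi\in\mathcal G_{o,a}$ and $\theta=1-1/(K-1)$, so that $g=(K-1)p^\theta$ and $\omega\gamma=\gamma^\theta$. For $b\ne o$ we have $\xi'_b-\xi_b\le h/g(\xi'_b)\le2h/g(\xi_b)$. Hence
$$K\omega(\xi_b'-\xi_b)\le3\lambda^{-4}\big(\gamma/p(\xi_b)\big)^\theta.$$
The last factor is at most $1$ for $b=a$, and at most $\omega\rho_b(\xi)$ otherwise. Summing gives
$$K\omega\Sigma\le6/\lambda^2. \tag{8}$$
In particular $\xi'_o\ge\xi_o/2$. Since $1-p$ is concave and $h\le\gamma/2$, we get $q(\xi'_b)\ge q(\xi_b)/2$ for every $b$. Both points are therefore regular.

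Now condition on a strip $S(a',t)$. By (5) and (7), the probability of being crossed in coordinate $b$ is at most:

- $4\omega\gamma$ if $b\notin\{a',o\}$;
- $3h/\gamma$ if $b=a'\ne o$;
- $2K\omega\Sigma$ if $b=o\ne a'$;
- $e^2\Sigma/(2\ell)$ if $b=o=a'$.

In the last case the probability is zero unless $2t\ge\xi'_o$, and then $\ell\ge1/(4\lambda K\omega)$. By (4) and (8), the sum over $b$ is $o(1)$.

(b) In the coordinates $(\xi_b)_{b\ne o}$, the law $P$ is proportional to Lebesgue measure. The map $\xi\mapsto\xi'$ is injective, with Jacobian $\prod_{b\ne o}g(\xi_b)/g(\xi'_b)\ge1$. Both points are regular, and $P\le Q$ on regular points. The claim follows.

(c) By (4)–(6) and Markov's inequality, $P_x(\mathcal G_{o,a})=1-o(1)$. A fixed point is crossed in a coordinate $b\ne o$ only if $\xi_b$ lies in a fixed set of probability at most $h$. By (8), it is crossed in coordinate $o$ only if $\xi_o$ lies in a fixed interval of length $6/(\lambda^2K\omega)$. By (5), the total probability is at most $4K\omega\gamma+12/\lambda^2=o(1)$. ∎

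The next proof tracks a rank as random constraints are added, in the spirit of Lew et al. (2023).

**Lemma 3.** *A set of $2m$ independent points with law $Q$ is rigid w.h.p.*

*Proof.* Let $I$ be the first $m$ points. W.h.p., the following four properties hold.

1. $I$ pins every regular point. This follows from Lemma 1 with $E=\emptyset$.
2. For $o=1,2$, the set of $\xi\in\mathcal G_o$ not pinned by $I\setminus E_\xi$ has $P$-measure at most $N^{-2}$. This follows from Lemma 1, Lemma 2(a), Fubini's theorem and Markov's inequality.
3. For each $a$, the values $p(\eta_a)$, $\eta\in I$, meet every subinterval of $[\gamma,1-\gamma]$ of length $h/2$. Indeed, by (6) a cell of length at least $h/8$ has $Q$-probability at least $h/16$, and $(8K/h)e^{-mh/16}\to0$.
4. Some point of $I$ has $q>2\gamma$ in all coordinates, because $K\gamma\to0$.

Fix such an $I$. A *gap* is a triple $(a,\eta,\zeta)$ in which $\eta,\zeta\in I$ are consecutive in coordinate $a$, with $\eta_a<\zeta_a$ and $q(\eta_a),q(\zeta_a)>2\gamma$. It defines the linear functional $v\mapsto v_a(\eta)-v_a(\zeta)$ on $H^I$.

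If all gap functionals vanish at $v$, there is a vector $u$ with $v_a(\eta)=u_a$ whenever $q(\eta_a)>2\gamma$. Property 4 gives $u\in H$. A regular point has at most one other coordinate, so $v\equiv u$.

Let $\mathcal N\subset H^I$ be a subspace containing the constants, and put $D=\dim\mathcal N-(K-1)$. For a point $\xi$, let $\mathcal N(\xi)$ be the set of $v\in\mathcal N$ for which some $w\in H$ satisfies
$$\langle s(\xi,\eta),w-v(\eta)\rangle=0\quad\text{for all }\eta\in I. \tag{9}$$
Let $r(\xi)$ be the codimension of $\mathcal N(\xi)$ in $\mathcal N$. We claim that
$$\int r\,dQ\ge hD/16. \tag{10}$$

Since only constants annihilate all gap functionals, there are $D$ gaps whose functionals are linearly independent on $\mathcal N$. Choose $o$ such that at least half of them have $a\ne o$, and keep those. Say that $\xi\in\mathcal G_o$ *tests* such a gap if:

- $I\setminus E_\xi$ pins $\xi$;
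- $\xi_a<\eta_a<\zeta_a<\xi'_a$;
- neither $\eta$ nor $\zeta$ is crossed in another coordinate.

The second requirement says that $p(\eta_a)<p(\xi_a)<p(\zeta_a)+h$. By property 3 this has probability at least $h/2$, and it implies $q(\xi_a)\ge\gamma$. By Lemma 2(c) and property 2, each retained gap is tested with probability at least $h/4$.

Suppose $\xi$ tests a gap, and let $v\in\mathcal N(\xi)\cap\mathcal N(\xi')$, with solutions $w,w'$ of (9). The points of $I\setminus E_\xi$ have the same sign vectors from $\xi$ and from $\xi'$, so pinning gives $w=w'$. Since $s(\xi',\eta)-s(\xi,\eta)=2e_a$, subtracting the two equations for $\eta$ gives $v_a(\eta)=w_a$. Likewise $v_a(\zeta)=w_a$.

Thus every tested functional vanishes on $\mathcal N(\xi)\cap\mathcal N(\xi')$. Consequently $r(\xi)+r(\xi')$ is at least the number of tested gaps. Integrating and applying Lemma 2(b) proves (10).

Start from $\mathcal N=H^I$, and replace $\mathcal N$ by $\mathcal N(\xi)$ for each of the other $m$ points in turn. By (10), the final value of $D$ has expectation at most $mK(1-h/16)^m\to0$. So w.h.p. every flex is constant on $I$. By property 1, it is then constant everywhere. ∎

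### B.3 From rigidity to identifiability

Call the vectors $e_a-e_b$, $a\ne b$, *roots*.

**Lemma 4.** *Let $I$ consist of $m$ independent points with law $Q$. W.h.p., every nonzero $u\in H$ with $\langle u,s(\eta,\zeta)\rangle\in\{0,\pm2\}$ for all distinct $\eta,\zeta\in I$ is a root.*

*Proof.* For independent $\eta,\zeta\sim P$, put $T=\{a:\eta_a>\zeta_a\}$. The density of $\eta-\zeta$ on $H$ depends only on $t=\|\eta-\zeta\|_1/2$. Given $T$ and $t$, the positive and negative parts of $\eta-\zeta$ range over simplices whose volumes have product $t^{K-2}/\{(|T|-1)!(K-|T|-1)!\}$. Hence each nonempty proper subset $T$ has probability
$$\binom{K-2}{|T|-1}\Big/\binom{2K-2}{K-1}.$$
Call $T$ *bad* if $\sum_{a\in T}u_a\notin\{0,\pm1\}$. We show that a nonzero $u\in H$ is a root if bad sets have probability below an absolute constant $c$.

If $K\le100$ and $c$ is small, no singleton or pair is bad. Then the entries of $u$ lie in $\{0,\pm1\}$ and no two nonzero entries are equal, so $u$ is a root.

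If $K>100$, the variable $|T|$ is hypergeometric with mean $K/2$ and variance at most $K/4$. It lies in $[K/4,3K/4]$ with probability at least $1/2$. In that range, changing the membership of three given indices changes the probability of $T$ by a factor of at most $64$. For small $c$, some $T$ therefore has none of its eight modifications bad. So any three entries of $u$ are integers whose absolute values sum to at most $2$, and $u$ is a root.

Finally, $Q$ is within $o(1)$ of $P$ in total variation. Apply Lemma 5(a) to $\lfloor m/2\rfloor$ disjoint pairs from $I$. By Lemma 5(b) there are at most $(3m+1)^K=e^{o(m)}$ traces, so the failure probability tends to zero. ∎

Vertex-redundant rigidity is a known route to global rigidity (Tanigawa, 2015; Dewar, 2025, for $\ell_\infty$). The passage through an affine image below is modelled on Connelly (2005).

**Proof of Theorem 1.** W.h.p. at least $4m$ of the random points are regular, and the first $4m$ of these form an i.i.d. sample $U$ from $Q$. Split $U$ into halves $V$ and $W$. W.h.p. both halves are rigid and satisfy the conclusions of Lemma 1 (with $E=\emptyset$) and Lemma 4. Since $W$ pins every point of $V$, the sets $U$ and $U\setminus\{i\}$, $i\in V$, are also rigid. We identify points with their row indices.

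For an array $t=(t_{ij})_{i\ne j\in U}$ with $t_{ij}=-t_{ji}\in\{\pm1\}^K$, define a linear map on $H^U$ by
$$(R_tv)_{ij}=\langle t_{ij},v_i-v_j\rangle.$$
Put $\alpha_i=A_i-\mathbf 1/K$ and $\beta_i=B_i-\mathbf 1/K$. Let $s$ and $t$ be the sign arrays of $A$ and $B$, with ties in $B$ broken antisymmetrically. By (2), $R_s\alpha=R_t\beta$.

If $\operatorname{Im}R_s\not\subset\operatorname{Im}R_t$, this equation places $\alpha$ in a proper subspace determined by $(U,s,t)$. There are finitely many such subspaces, and almost surely $\alpha$ avoids them all; compare Dewar (2025, Lemma 3.7). Hence $\operatorname{Im}R_s\subset\operatorname{Im}R_t$. Since $U$ is rigid, $R_s$ has the largest possible rank, so the two images are equal.

Fix $i\in V$ and $w\in H$. Apply $R_t$ to the element of $H^U$ that equals $w$ at $i$ and $0$ elsewhere. The result is $R_sv$ for some $v$, and $v$ is a flex of $U\setminus\{i\}$. After subtracting a constant, $v$ vanishes outside $i$. So there is a vector $M_iw\in H$ with
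$$\langle t_{ij},w\rangle=\langle s_{ij},M_iw\rangle\quad\text{for all }j\in U\setminus\{i\}. \tag{11}$$
It is unique because $W$ pins $i$, and hence it is linear in $w$.

By antisymmetry, (11) shows that $i\mapsto M_iw$ is a flex of $V$. So $M_i=M$ does not depend on $i$. Then
$$\langle s_{ij},\alpha_i-\alpha_j\rangle=\langle t_{ij},\beta_i-\beta_j\rangle=\langle s_{ij},M\beta_i-M\beta_j\rangle\qquad(i,j\in V).$$
Thus $\alpha_i-M\beta_i$ is constant on $V$. The differences $\alpha_i-\alpha_j$ span $H$ almost surely, so $M$ is invertible.

By (11) and Lemma 4, $M$ maps roots to roots. Two roots differ by a root only if they share their positive index or their negative index. The roots $M(e_1-e_b)$, $b\ge2$, have this property pairwise, so they all share the positive index or all share the negative index. Hence $M$ or $-M$ is a coordinate permutation.

In the second case, after permuting columns, $A_i+B_i$ equals a fixed vector $u$ on $V$, with $\sum_au_a=2$. But $p(2/K)\ge1/9$, so property 3 in the proof of Lemma 3 gives $u_a\ge\max_{i\in V}A_{ia}>2/K$ for every $a$. This is a contradiction.

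After a permutation and a shift, we therefore have $B_i=A_i$ on $V$. No column of $B$ is constant, which proves (a). For every row $j$, the vectors $A_j$ and $B_j$ are now equidistant from each point of $V$. Lemma 1 gives (c), and (b) follows. ∎

### B.4 Proof of Theorem 2

Take $N=d$. By passing to subsequences, we may assume that $K^2/d$ converges in $[0,\infty]$. A collision yields a continuum of matrices with the same $\mathcal X$, no two of which differ by a shift. It therefore prevents identification.

**Step 1. If $K^2=O(d)$, then w.h.p. the absence of collisions implies identification.** For $t<1/3$, call an entry *$t$-low* if $1-p\le t$ and *$t$-high* if $p\le t$. The probability that $j$ given entries of a row are $t$-low and $l$ other given entries are $t$-high is at most
$$(2t)^j\,t^{\,l-jl/(K-1)}. \tag{12}$$
Indeed, low entries are at most $2t/(K-1)$, and their joint density is at most $(K-1)^j$. Given them, $l$ other entries all exceed $x$ with probability at most $(1-x)^{l(K-j-1)}$.

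Take $t=K\gamma$, so that $Kt=O(\lambda^6)$. Apply (12) to low and high entries separately, with a union bound. W.h.p. no row has more than $2\lambda^7$ entries with $q\le K\gamma$. In Theorem 1(c) we then have $k\le2\lambda^7$, so all discrepancies occur within $\{q\le t_0\}$, where $t_0=2\lambda^{13}/d$.

Call an entry *extreme* if $q\le t_0$. By (12), the expected number of rows with three extreme entries is at most $CdK^3t_0^{3-2/(K-1)}$. The expected number of pairs of rows that each have two extreme entries, with a column in common, is at most $Cd^2K^3t_0^{4-2/(K-1)}$. Both bounds tend to zero, as one sees by treating $K>\lambda$ and $K\le\lambda$ separately. Also, w.h.p. some row has no extreme entry.

On these events, rows with at most one extreme entry agree in $A$ and $B$. Suppose $B_j\ne A_j$. Then $B_j=A_j+\epsilon(e_a-e_b)$ with $\epsilon\ne0$, where $a,b$ are the two extreme entries of row $j$.

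If one entry is high and the other low, the distance to a row without extreme entries changes by $\pm2\epsilon$, which is impossible. Suppose both are high; the low case is symmetric. If row $j$ is not a collision, we may label $a,b$ so that some row $i$ has $\tau=A_{ia}-A_{ja}>0$. Then $a$ is the only extreme entry of row $i$, so $B_i=A_i$. Equality of the distances between rows $i$ and $j$ reads $|\epsilon-\tau|-\epsilon=\tau$. This forces $\epsilon=0$, a contradiction.

If $K\le d^{1/3}$, then $dK^2t_0^{2-1/(K-1)}\to0$. So w.h.p. no row has two extreme entries and $A$ is identified. This proves the theorem in that range.

**Step 2. The probability of a collision when $K>d^{1/3}$.** Write $A_{ja}=G_{ja}/T_j$, with i.i.d. standard exponential $G_{ja}$ and row sums $T_j$. With $\epsilon=d^{-1/7}$, w.h.p. $\min_jT_j\ge(1-\epsilon)\max_jT_j$. The largest entries of column $a$ in $A$ and in $G$ then both have their row in
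$$C_a=\{j:G_{ja}\ge(1-\epsilon)\max_iG_{ia}\}.$$
These nonempty sets are i.i.d., and their law is invariant under permutations of $[d]$. If $Y$ is the minimum of $d-1$ independent uniform variables, Jensen's inequality gives
$$\mathbb E|C_a|=d\,\mathbb EY^{1-\epsilon}\le d^\epsilon\to1.$$

Consider the first $K'$ columns, where $K'=O(\sqrt d)$. The probability that two of the sets $C_a$ intersect without both being singletons is at most
$$\frac{K'^2}d\Big\{(\mathbb E|C_1|)^2-\mathbb P(|C_1|=1)^2\Big\}\to0.$$
The same holds for minima, using the sets $\{j:(1-\epsilon)G_{ja}\le\min_iG_{ia}\}$, whose expected size is at most $1/(1-\epsilon)$. Hence w.h.p. $A$ and $G$ have the same collisions among these columns.

In $G$, the positions of the maximum and minimum of a column form a uniform ordered pair of distinct rows, independently across columns. So the probability of no collision is
$$\prod_{l<K'}(1-l/d)^2+O(K'/d)=e^{-K'^2/d}+o(1).$$
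If $K^2=O(d)$, take $K'=K$ and use Step 1. Otherwise take $K'=\lfloor C\sqrt d\rfloor$ and let $C\to\infty$, which shows that a collision occurs w.h.p. ∎

## Appendix C. Proofs of Section 4

The auxiliary notation of Appendix B is no longer in force.

### C.1 Proof of Theorem 3

By the quantile transform, we may write $G_{ja}=\int\mathbb 1\{U_{ja}<u\}\,\nu(du)$, with i.i.d. uniform $U_{ja}$ and a measure $\nu$ on $(0,1)$. Condition (R) gives
$$\int u\,d\nu=1,\qquad\int(1-u)\,d\nu>1.$$

For $x\in\mathbb R^d$, let $\bar x$ be its mean and $|x|=d^{-1}\sum_j|x_j|$. For $x\in\{0,1\}^d$, put $v(x)=\bar x(1-\bar x)$. Let $x^{a,u}=(\mathbb 1\{U_{ja}<u\})_j$, and let $\mathcal T$ consist of the vectors $x^{a,u}$ and $1-x^{a,u}$ for $a\in[K]$ and $u\in[0,1]$.

For each $x$, choose a nearest element of $\mathcal T$ for $|\cdot|$. Denote its distance by $\operatorname{dist}(x)$, its parameters by $a(x)$ and $u(x)$, and its type by a sign, which is $-$ for complements. Note that $\operatorname{dist}\le2v$.

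Let $\mu$ be any measure on the nonzero $x\in\{0,1\}^d$ such that $\int x_j\,d\mu=1$ for all $j$ and $\|\int xx^\top d\mu-\mathcal X(A)\|_{\rm rms}\le\delta$. The exceedance sets of any max-stable law with such extremal correlations give an example (Janßen et al., 2023). For a matrix $B$, we use the image $\mu_B$ of Lebesgue measure on $[K]\times(0,\infty)$ under $(b,t)\mapsto(\mathbb 1\{B_{jb}>t\})_j$. It satisfies $\int xx^\top d\mu_B=\mathcal X(B)$.

Below, $o(1)$ denotes a quantity tending to zero in probability, uniformly in $x$ and $\mu$, with the auxiliary parameters fixed. Since $\ln K=o(d)$, Hoeffding's inequality on a grid shows that the empirical distribution functions of all columns of $U$, and of all pairs of columns, converge uniformly.

**Step 1. Quadratic tests.** Fix $L$, and let $\phi_1,\dots,\phi_{L-1}$ be an orthonormal basis of the mean-zero step functions on $L$ equal bins of $(0,1)$. The $d\times K(L-1)$ matrix $\Phi=(\phi_l(U_{ja}))$ has independent centred isotropic rows, with sub-Gaussian norm depending only on $L$. Define
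$$f_a^x=\sum_l\Big\{\frac1d\sum_j(x_j-\bar x)\phi_l(U_{ja})\Big\}\phi_l\in L^2(0,1),\qquad\sigma_L^2(x)=\sum_a\|f_a^x\|^2.$$
Lemma 6 gives
$$\|\Phi^\top\Phi/d-I\|_{\rm op}=o(1),\qquad\text{hence}\qquad\sigma_L^2\le(1+o(1))v. \tag{13}$$
Apply the same lemma to every set of $s$ rows, with $t^2=2s\ln(ed/s)$. A union bound shows that w.h.p.
$$\sigma_L^2(x)=\sigma^2_L(1-x)\le C_L\,\bar x\,\{K/d+\bar x\ln(e/\bar x)\}\quad\text{for all }x. \tag{14}$$

Let $h_u$ be the projection of $\mathbb 1_{(0,u)}-u$ on the step functions. We claim that, uniformly over quadratic forms $Q_1,\dots,Q_K$ of bounded norm,
$$\int\sum_aQ_a(f_a^x)\,d\mu=\frac1K\sum_a\int Q_a(h_u)\,d\nu+o(1),\qquad\int v\,d\mu=\int u(1-u)\,d\nu+o(1). \tag{15}$$

First, $\sum_aQ_a(f_a^x)=d^{-2}x^\top Wx$ with $\|W\|_F\le Cd\sqrt{KL}$, by (13). Replacing $\mu$ by $\mu_A$ therefore costs at most $C\sqrt{KL}\,\delta=o(1)$.

Second, by (13) this form changes by at most $C|x-y|^{1/2}(|x|+|y|)^{1/2}$ between binary vectors $x$ and $y$. Also,
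$$d^{-1}\sum_j\|A_j-G_j/K\|_1=d^{-1}\sum_j\Big|1-K^{-1}\sum_aG_{ja}\Big|=o(1).$$
Pairing equal levels and using the Cauchy–Schwarz inequality, we may replace $\mu_A$ by $\mu_{G/K}$. The latter has the same second moments as $K^{-1}\sum_a\int\delta_{x^{a,u}}\,d\nu$.

Third, a variance computation gives $\mathbb E\sum_b\|f_b^{x^{a,u}}-\mathbb 1\{b=a\}h_u\|^2\le C_LKu/d$. Integrating in $u$ proves the first part of (15). The second part follows by the same three replacements.

**Step 2. Nearly empty and nearly full sets are negligible.** Put $D_L=|v-\sigma_L^2|$ and $\epsilon_L=\int\{u(1-u)-\|h_u\|^2\}\,d\nu$. The last integrand is at most $u\wedge L^{-1}$, so $\epsilon_L\to0$ as $L\to\infty$. By (13) and (15),
$$\int D_L\,d\mu\le\epsilon_L+o(1). \tag{16}$$
Given $\epsilon>0$, choose $L_0$ with $\epsilon_{L_0}\le\epsilon$. By (14), for all small enough $\eta$ we have $\sigma_{L_0}^2\le v/2$ on $\{v<\eta\}$, w.h.p. Hence
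$$\int_{v<\eta}v\,d\mu\le2\epsilon+o(1),\qquad\mu(v\ge\eta)\le1/\eta. \tag{17}$$

**Step 3. The measure $\mu$ concentrates near $\mathcal T$.** Fix $x$ and put $Z(u_1,\dots,u_K)=\bar x+\sum_af^x_a(u_a)$. By (13),
$$d^{-1}\sum_j\{x_j-Z(U_j)\}^2\le D_L(x)+o(1).$$
The squared distance from $z$ to $\{0,1\}$ is $z^2-2(z-1/2)_+$. Its empirical and population means at $z=Z$ differ by $o(1)$, uniformly in $x$. For the quadratic part this is (13). For the linear and Lipschitz parts, symmetrisation and contraction give the bound $O_{\mathbb P}(\sqrt{KL/d})$.

Lemma 7 therefore yields an index $a$ with $\sum_{b\ne a}\|f_b^x\|^2\le CD_L^{1/2}+o(1)$. Let $g$ be $\bar x+f_a^x$ rounded to $\{0,1\}$. By the triangle inequality and (13),
$$\|\bar x+f_a^x-g\|^2+|x-g(U_{\cdot a})|\le CD_L^{1/2}+o(1).$$

The quadratic form $\beta$ of Lemma 8 is bounded and is unchanged by adding constants. Hence $\beta(g)\le\sum_b\beta(f_b^x)+CD_L^{1/4}+o(1)$, and that lemma gives
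$$c\operatorname{dist}(x)^3\le\sum_b\beta(f_b^x)+CD_L(x)^{1/4}+o(1). \tag{18}$$
Since $\beta(\mathbb 1_{(0,u)})=0$, (15) and the Cauchy–Schwarz inequality give $\int\sum_b\beta(f_b^x)\,d\mu\le C\epsilon_L^{1/2}+o(1)$. Moreover $|\sum_b\beta(f_b^x)|\le Cv$. Integrate (18) over $\{v\ge\eta\}$, and use (16), (17) and Hölder's inequality. This yields
$$\int\operatorname{dist}^3d\mu\le C\big(\epsilon+\epsilon_L^{1/2}+\eta^{-3/4}\epsilon_L^{1/4}\big)+o(1).$$
Letting $L\to\infty$ and then $\epsilon\to0$ shows that the left side is $o(1)$. Using Hölder's inequality and (17) once more, we get
$$\int\operatorname{dist}\,d\mu=o(1). \tag{19}$$

**Step 4. Each factor receives the right mass.** Let $\nu_a$ be the image under $u(\cdot)$ of $\mu$ restricted to $\{a(x)=a\}$. We claim that, for every continuous $\psi\ge0$ with compact support in $(0,1)$,
$$\sum_a\Big|\int\psi\,d\nu_a-\frac1K\int\psi\,d\nu\Big|=o(1). \tag{20}$$
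These measures have bounded total mass on compact sets. By uniform approximation, it is enough to treat $\psi=\Psi^2$, where $\Psi$ has compact support and is continuous and linear on each of $L$ bins.

Take $Q_a(f)=\pm\langle f,\Psi'\rangle^2$ in (15), with arbitrary signs. Then $Q_a(h_u)=\pm\psi(u)$. For $y=x^{a,u}$, we have $f_a^y=h_u+o(1)$. We also have $\sum_{b\ne a}\|f_b^y\|^2=o(1)$, because (13) at any finer resolution $L'$ divisible by $L$ bounds this sum by $1/L'+o(1)$. Taking complements only changes the sign of each $f_b^y$.

Consequently $\sum_aQ_a(f_a^x)$ is within $C\operatorname{dist}(x)^{1/2}+o(1)$ of $Q_{a(x)}(h_{u(x)})$. By (17) and (19), this error integrates to $o(1)$ over $\{v\ge\eta\}$. On $\{v<\eta\}$, with $\eta$ small, the first quantity is $O(v)$ and the second vanishes. So (20) follows from (15) and (17) by choosing the signs.

**Step 5. Matching the columns.** Now let $\mu=\mu_B$. Fix $\kappa>0$ with $\int(1-u)\,d\nu>1+\kappa$. Given $\epsilon>0$, choose a continuous $\psi$ with values in $[0,1]$ and support in some $[\eta,1-\eta]$, such that
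$$m_+=\int u\psi\,d\nu\ge1-\epsilon,\qquad m_-=\int(1-u)\psi\,d\nu\ge1+\kappa.$$
Give a level set $x$ of $B$ the weight $w(x)=\psi(u(x))\mathbb 1\{\operatorname{dist}(x)\le\eta^2/4\}$. By (19), the indicator removes only $o(1)$ mass. The *label* of $x$ is the pair formed by $a(x)$ and its sign.

Consider two elements of $\mathcal T$ with different labels and thresholds in $[\eta,1-\eta]$. Each contains a proportion at least $\eta^2-o(1)$ of $[d]$ that lies outside the other. The level sets of a single column are nested, so those with positive weight share one label.

By (20), all but $o(K)$ indices $a$ occur in the label of some column. So $B$ has $(1-o(1))K$ nonzero columns. As $B$ has only $K$ columns, all but $o(K)$ indices occur in exactly one column $b(a)$. The sums below run over these indices.

Let $\tilde B_a=\int w(x_t)\,x_t\,dt$, where $x_t$ is the level set of column $b(a)$ at height $t$. Then $\tilde B_a\le B_{\cdot b(a)}$ entrywise. Let $y^{a,u}$ be $x^{a,u}$ or its complement, according to the sign of that column. Then
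$$\sum_a\Big|\tilde B_a-\frac1K\int\psi(u)\,y^{a,u}\,d\nu\Big|=o(1). \tag{21}$$
To see this, replace $x_t$ by its nearest element of $\mathcal T$, using (19). Then apply (20) to $\psi$ multiplied by the members of a fine partition of unity, using $|y^{a,u}-y^{a,u'}|\le|u-u'|+o(1)$.

Let $\pi$ be the proportion of negative signs. Taking means in (21) gives $1\ge(1-\pi)m_++\pi m_--o(1)$, so $\pi\le\epsilon/\kappa+o(1)$. For a positive sign, the second vector in (21) is at most $G_{\cdot a}/K$ entrywise. Hence
$$\frac1d\sum_j\sum_aB_{jb(a)}\wedge A_{ja}\ge(1-\pi)m_+-o(1).$$
Since rows sum to one, $\mathcal L(B,A)\le2\epsilon(1+1/\kappa)+o(1)$. This proves (a).

On the event in (3), $A$ is feasible in Section 3.1. So $\hat K\le K$ and $\|\mathcal X(\hat A)-\mathcal X(A)\|_{\rm rms}\le2\delta$. Part (b) follows from (a). ∎

### C.2 Proof of Theorem 4

The use of third moments to find the vertices of a simplex follows Anderson et al. (2013).

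**Step 1. The population spectrum.** For $\xi\in\Delta$, define the unit vector $F_\xi(a,s)=K^{-1/2}\mathbb 1\{K\xi_a>s\}$ in $\mathbb R^K\otimes L^2(0,\infty)$. Then $\chi(i,j)=\langle F_{A_i},F_{A_j}\rangle$. Let $\Sigma$ be the covariance operator of $F_\xi$ under $P$, and put $p_K(s)=(1-s/K)_+^{K-1}$.

For $a\ne b$, we have $P(K\xi_a>s,\,K\xi_b>t)=p_K(s+t)$. So $K\Sigma$ acts on $H\otimes L^2$ and on $\mathbf 1\otimes L^2$ through the respective kernels
$$C_K(s,t)=p_K(s\vee t)-p_K(s+t),\qquad C_K'(s,t)=C_K(s,t)+K\{p_K(s+t)-p_K(s)p_K(t)\}.$$
By dominated convergence, these converge in Hilbert–Schmidt norm to
$$C(s,t)=e^{-s\vee t}-e^{-s-t},\qquad C'(s,t)=C(s,t)-st\,e^{-s-t}.$$

The kernel $C$ is strictly positive. By the Perron–Frobenius theorem for compact self-adjoint operators, its top eigenvalue $\lambda$ is simple, with a positive unit eigenfunction $\psi$. Since $\psi$ is not orthogonal to $se^{-s}$, the top eigenvalue of $C'$ is smaller than $\lambda$.

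Let $(\lambda_K,\psi_K)$ be the top eigenpair of $C_K$. For large $K$, the top eigenvalue of $\Sigma$ is $\lambda_K/K$, with eigenspace $H\otimes\psi_K$. It is separated from the rest of the spectrum by at least $c/K$.

The eigenvalue equation gives $|\psi_K(s)|\le Ce^{-s/2}$. Hence the functions $\varphi_K(x)=\int_0^x\psi_K$ are uniformly bounded, and they converge uniformly to the strictly increasing function $\varphi(x)=\int_0^x\psi$. Let $y(\xi)$ be the projection of $\lambda_K^{-1/2}(\varphi_K(K\xi_a))_a$ on $H$. It is centred and isotropic in $H$, and $\|y\|\le C\sqrt K$.

**Step 2. The third moment.** Let $\bar e_a$ be the projection of $e_a$ on $H$. A symmetric cubic form restricted to $H$ is a multiple of $\sum_au_a^3$. Hence
$$T=\mathbb E\,y^{\otimes3}=\kappa_K\sum_a\bar e_a^{\otimes3},\qquad\|T\|_F^2=\kappa_K^2(K-1)(K-2)/K.$$
Evaluating $T$ at $(2,-1,-1,0,\dots,0)$ shows that $\kappa_K\to\lambda^{-3/2}\mathbb E\varphi_0(G)^3$. Here $G$ is standard exponential and $\varphi_0=\varphi-\mathbb E\varphi(G)$.

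The eigenvalue equation reads $\lambda\psi(s)=\mathbb E[\varphi_0(G)\mathbb 1\{G>s\}]$. So $\psi(0)=0$, $\psi(s)=O(e^{-s})$ and $\lambda\psi'=-\varphi_0e^{-s}$. Two integrations by parts give
$$\mathbb E\varphi_0(G)^3=-\lambda\int\varphi_0^2\psi'=2\lambda\int\varphi_0\psi^2=-2\lambda^2\int e^s\psi^2\psi'=\frac{2\lambda^2}3\int e^s\psi^3>0.$$
Thus $\kappa_K\ge c$ for large $K$.

For $g\in H$, the matrix of $\operatorname{diag}(g)$ in the decomposition $\mathbb R^K=H\oplus\mathbb R\,\mathbf 1/\sqrt K$ is
$$\begin{pmatrix}T(g,\cdot,\cdot)/\kappa_K&g/\sqrt K\\g^\top/\sqrt K&0\end{pmatrix}. \tag{22}$$
Its eigenvectors are $(\bar e_a,K^{-1/2})$, with eigenvalues $g_a$. For standard Gaussian $g\in H$, w.h.p. $\|g\|\le K$ and these eigenvalues are at least $K^{-3}$ apart.

**Step 3. Perturbation.** Call an error *small* if w.h.p. it is at most $K^C\varepsilon$, for an absolute constant $C$ not depending on $C_0$. Only finitely many such constants occur, and we choose $C_0$ large compared with all of them.

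Let $\mathsf F$ be the operator with rows $d^{-1/2}(F_{A_j}-\bar F)$, where $\bar F$ is the average. Then $\mathsf F\mathsf F^*=J\mathcal X(A)J/d$, which is w.h.p. within $\delta$ of $\hat\Gamma$ in Frobenius norm. A second moment bound gives $\|\mathsf F^*\mathsf F-\Sigma\|_{\rm HS}=O_{\mathbb P}(d^{-1/2})$. The operators $\mathsf F\mathsf F^*$ and $\mathsf F^*\mathsf F$ have the same nonzero eigenvalues. Since $K\varepsilon=o(\sqrt\varepsilon)$, Weyl's inequality and Step 1 give $\hat K=K$ w.h.p.

Put $y_j=y(A_j)$, and let $Y$ have rows $d^{-1/2}(y_j-\bar y)$. Equivalently, $Yu=(K/\lambda_K)^{1/2}\mathsf F(u\otimes\psi_K)$ for $u\in H$. By the preceding bounds, $Y^\top Y-I$ and $\hat\Gamma Y-(\lambda_K/K)Y$ are small, and so is $\bar y$. Because of the spectral gap, the columns of $Y$ are within a small error of an orthonormal basis of the leading eigenspace of $\hat\Gamma$.

After identifying $\mathbb R^{K-1}$ with $H$ by a suitable isometry, $(d^{-1}\sum_j\|\hat y_j-y_j\|^2)^{1/2}$ is therefore small. Projecting on the ball does not increase this error. All these vectors have norm at most $K$, so $\hat T-T$ and $\hat\kappa-\kappa_K$ are small.

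The matrix in step 4 of the algorithm is thus within a small error of (22). Its eigenvalue gaps, and the last coordinates of its eigenvectors, are bounded below by fixed powers of $1/K$. After relabelling, each $\hat e_a-\bar e_a$ is therefore small.

Now pick $(j,a)$ uniformly at random, and represent $A$ by exponential weights $G_{ja}$. The bounds above and the law of large numbers give
$$\langle\hat y_j,\hat e_a\rangle-\lambda^{-1/2}\varphi_0(G_{ja})\to0$$
in probability. Since $\varphi_0$ is strictly increasing, $R_{ja}/(d+1)-e^{-G_{ja}}\to0$ in probability. Hence $\ln\{(d+1)/R_{ja}\}-G_{ja}\to0$ in probability, and also in $L^1$ because both terms have bounded second moments. Normalising the rows gives $\mathcal L(\hat A,A)\to0$. ∎

## Appendix D. Supplementary Lemmata

**Lemma 5.** **(a)** (Blumer et al., 1989) *Suppose a suitably measurable class of sets has at most $\Pi$ traces on any $2m$ points, and let $m\ge8/\epsilon$. The probability that some set of measure at least $\epsilon$ in the class contains none of $m$ i.i.d. points is at most $2\Pi\,2^{-\epsilon m/2}$.*

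**(b)** *A family of $M$ affine functions on $\mathbb R^r$ has at most $(M+1)^r$ zero patterns.*

*Proof of (b).* A zero pattern is determined by the common zero set of its vanishing functions. This affine subspace is cut out by at most $r$ of them. ∎

**Lemma 6** (Vershynin, 2018, Theorem 4.6.1). *Let an $s\times r$ matrix have independent, centred, isotropic rows of sub-Gaussian norm at most $\kappa$. With probability at least $1-2e^{-t^2}$, all its singular values lie within $C\kappa^2(\sqrt r+t)$ of $\sqrt s$.*

The next lemma is a form of the theorem of Friedgut et al. (2002), as extended by Jendrej et al. (2015). We include a short proof.

**Lemma 7.** *Let $Z=\sum_aZ_a$ be a finite sum of independent square-integrable variables, with $\epsilon=\mathbb E\operatorname{dist}(Z,\{0,1\})^2\le1$. Then $\sum_{b\ne a}\operatorname{Var}Z_b\le14\sqrt\epsilon$ for some $a$.*

*Proof.* Split the sum as $Z=X+Y$. Take independent copies $X',Y'$, and put $\alpha=|X-X'|$ and $\alpha'=|Y-Y'|$. The four resulting sums each have the law of $Z$, and they can be written as $z$, $z+\alpha$, $z+\alpha'$ and $z+\alpha+\alpha'$.

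Two of $z$, $z+\alpha$ and $z+\alpha+\alpha'$ round to the same element of $\{0,1\}$. Hence
$$\mathbb E(\alpha^2\wedge1)\,\mathbb E(\alpha'^2\wedge1)\le\mathbb E(\alpha\wedge\alpha')^2\le8\epsilon.$$
Say $\mathbb E(\alpha^2\wedge1)\le\sqrt{8\epsilon}$. The excess $(\alpha-1)_+$ is at most the sum of two rounding errors. So
$$\operatorname{Var}X=\tfrac12\mathbb E\alpha^2\le\sqrt{8\epsilon}+4\epsilon\le7\sqrt\epsilon.$$

Thus one side of every split has variance at most $7\sqrt\epsilon$. Take for $a$ the first index at which the partial sums of the variances exceed $7\sqrt\epsilon$, or any index if there is none. ∎

**Lemma 8.** *For $f\in L^2(0,1)$, put*
$$\beta(f)=\iiint_{r<s<t}\{f(r)-f(s)\}\{f(t)-f(s)\}\,dr\,ds\,dt.$$
*If $g$ takes values in $\{0,1\}$, then $\beta(g)\ge0$, and $g$ is within $3\beta(g)^{1/3}$ in $L^1$ of $\mathbb 1_{(0,u)}$ or $1-\mathbb 1_{(0,u)}$ for some $u\in[0,1]$.*

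*Proof.* The quantity $\beta(g)$ is the measure of the ordered triples on which $g$ reads $010$ or $101$. Let $\epsilon>\beta(g)^{1/3}$. If one of the two values is taken on a set of measure at most $\epsilon$, a constant function suffices.

Otherwise, let $t$ be the first point at which one value, say $1$, has accumulated measure $\epsilon$. Let $u$ be the first point at which the zeros in $(t,u)$ have measure $\epsilon$, with $u=1$ if there is none. The zeros before $u$ have measure at most $2\epsilon$. The ones after $u$ have measure at most $\beta(g)/\epsilon^2\le\epsilon$. Now let $\epsilon$ decrease to $\beta(g)^{1/3}$. ∎
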